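# The Offline Price of Swap-Agnostic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In swap-agnostic regression, the comparator picks a new hypothesis for each forecast value. Online, this freedom has a polynomial price. At entropy exponent $p>2$, the minimax regret per round is $\widetilde\Theta(T^{-2/(2p+1)})$, against $\widetilde\Theta(T^{-1/p})$ for ordinary regression. We ask whether a learner trained on $m$ i.i.d. examples must pay the same price.

Under an entropy bound alone, it must. If $d$-dimensional linear spaces approximate the class to accuracy $O(d^{-1/p})$, the minimax excess is instead

$$\widetilde\Theta\big(m^{-2/(p+3)}+m^{-1/p}\big).$$

The phase transition moves from $p=2$ to $p=3$, and beyond it the price disappears. For every $p>2$, this is polynomially faster than the optimal online rate under the same assumption.

The upper bound rests on a model-selection theorem. Given any nested sequence of linear spaces, one predictor has swap-multicalibration error $\widetilde O((d/m)^{1/3})$ against the $d$-dimensional space, for all $d$ at once. This fails online, and it fails offline for general finite classes. Our learner is information-theoretic and is not efficient.

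## 1 Introduction

A swap-agnostic predictor must compete with a class $\mathcal H$ on each of its own level sets (Gopalan et al., 2023). If $\hat u$ is its forecast on a fresh example $(X,Y)\sim D$, the half-Brier benchmark is

$$\mathrm{SwapAgn}_D(\mathcal H)=\sup_{(h_u)\subseteq\mathcal H}\ \tfrac12\,\mathbb E\big[(Y-\hat u)^2-(Y-h_{\hat u}(X))^2\big].\tag{1}$$

Dewasurendra (2026) determines the online minimax rates for nonparametric classes. For entropy exponent $p>2$, a convex "gated" class shows that swapping is polynomially harder than ordinary regression. Accurate forecasts need many buckets, and the comparator fits each bucket separately. The same work obtains offline learners by online-to-batch conversion, so its offline bounds inherit the cost of the buckets.

That lower bound lets the comparator fit the realized sequence. In (1), the comparator must find structure in the population. Does the price survive this change? We show that entropy does not decide the matter. What helps the offline learner is linear approximability.

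**Contributions.**

- We prove that one offline predictor attains swap-multicalibration error $\widetilde O((d/m)^{1/3})$ for every dimension $d$ in a nested family. The usual analysis needs about $(m/d)^{1/3}$ buckets, a different number for each $d$.
- For Kolmogorov widths $O(d^{-1/p})$, we obtain excess $\widetilde O(m^{-2/(p+3)}+m^{-1/p})$ and a matching lower bound for a fixed convex class. The upper bound covers the gated class itself. It also gives the minimax rate for $s$-Hölder functions in every dimension at least $3s$.
- Under entropy alone, we show that the offline and online exponents coincide. A parity class supplies the lower bound for $p>2$.

## 2 Setup and Closest Guarantees

Labels are binary. A learner receives $S=(Z_1,\dots,Z_m)\sim D^m$ and returns a randomized predictor, which draws $\hat u\in[0,1]$ from $X$. Write $S_t=(Z_1,\dots,Z_t)$ and let $Z=(X,Y)$ be the fresh example. Let $\Gamma_\ell$ be the multiples of $2^{-\ell}$ in $[0,1]$. We assume $m\ge3$ and write $A\lesssim B$ for $A\le C(\log m)^CB$. The constant is universal in Section 3 and may depend on the class afterwards.

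All linear spaces consist of bounded measurable functions. For a space $V$, put $\mathcal B(V)=\{f\in V:\|f\|_\infty\le1\}$. Define the swap-multicalibration and offset errors

$$\mathrm{SMC}_D(V)=\sup_{(f_u)\subseteq\mathcal B(V)}\mathbb E[(Y-\hat u)f_{\hat u}(X)],$$

$$\mathrm{Off}_D(V)=\sup_{(g_u)\subseteq\mathcal B(V)}\mathbb E\big[(Y-\hat u)g_{\hat u}(X)-\tfrac14g_{\hat u}(X)^2\big].$$

A class $\mathcal H\subseteq[0,1]^{\mathcal X}$ has *entropy exponent* $p$ if $\log\mathcal N_\infty(\beta,\mathcal H)=O(\beta^{-p})$. It has *width exponent* $p$ if, for each $d$, some space of dimension at most $d$ approximates every $h\in\mathcal H$ uniformly within $O(d^{-1/p})$. The second condition implies the first (Appendix C).

Table 1: The exponent $r$ in offline excess $m^{-r}$ or online regret per round $T^{-r}$. Optimality is over the stated family of classes, up to logarithms.

| Setting | $p\le2$ | $2\le p\le3$ | $p\ge3$ | Optimal |
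|---|---|---|---|---|
| Online (Dewasurendra, 2026) | $\frac2{p+3}$ | $\frac2{2p+1}$ | $\frac2{2p+1}$ | yes |
| Offline, from Theorem 10 of that work | $\frac2{2p+3}$ | $\frac2{2p+3}$ | $\frac2{2p+3}$ | no |
| Offline, entropy (this work) | $\frac2{p+3}$ | $\frac2{2p+1}$ | $\frac2{2p+1}$ | yes |
| Offline, width (this work) | $\frac2{p+3}$ | $\frac2{p+3}$ | $\frac1p$ | yes |

### 2.1 Where the bucket cost can be avoided

With $N$ forecast values, rounding costs $N^{-2}$. For $p>2$, the fine details of the class cost $(N/m)^{1/p}$, because a bucket receives about $m/N$ examples. Balancing gives $m^{-2/(2p+1)}$.

Our proof shows that these two costs need not be paid on the same contexts. A linear signal that is too weak to fit still moves the posterior mean of the label. If that mean moves to both sides of a coarse grid point, the learner can use the resulting biases to offset rounding. Fine buckets are therefore needed only where the posterior mean is nearly still, and little linear signal can be hidden there.

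### 2.2 Relation to earlier work

Okoroafor (2026a) proves the finite-class swap-agnostic rate $\widetilde O((\log|\mathcal H|/m)^{2/3})$. Cube-root swap-multicalibration rates for a single class appear in Luo et al. (2025), Hu et al. (2026), and Okoroafor (2026b). Collina et al. (2026a,b) show that the worst-case multicalibration exponent is the same offline and online. Our separation arises when several levels of complexity must be handled together. Huang et al. (2026) study adaptation to easy sequences, whereas our guarantee holds for every distribution.

We use several established ideas. The minimax route to calibration is due to Hart (2022). Lemma 3 is a chain-rule argument in the style of Russo and Van Roy (2016) and Xu and Raginsky (2017). Kong and Valiant (2018) use quadratic statistics to detect linear signals before they can be fitted, and such a statistic appears in Lemma 4. Cancellation of opposite biases is central in sequential calibration (Qiao and Valiant, 2021). Our lower bounds use the nearest-anchor selector of Dewasurendra (2026).

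## 3 One Predictor for All Dimensions

**Theorem 1 (Simultaneous control).** *Let $8^L\le m$, and let $V_0,\dots,V_L$ satisfy $\dim V_j\le m8^{-j}$. There is a learner with forecasts in $\Gamma_L$ such that, for every $D$,*

$$\mathbb E_S\Big[\sum_{j=0}^L2^j\,\mathrm{SMC}_D(V_j)+4^L\,\mathrm{Off}_D(V_L)\Big]\lesssim1.$$

Taking $L=\lfloor\log_8m\rfloor$ and $V_j=E_{\lfloor m8^{-j}\rfloor}$ gives the following.

**Corollary 2 (Model selection).** *For spaces $E_1\subseteq E_2\subseteq\cdots$ with $\dim E_d\le d$, one learner satisfies, for every $D$,*

$$\mathbb E_S\max_{d\le m}\ (m/d)^{1/3}\,\mathrm{SMC}_D(E_d)\lesssim1.$$

**The game.** A test $\tau$ lists functions $f_{j,u}\in\mathcal B(V_j)$ and $g_u\in\mathcal B(V_L)$ for $u\in\Gamma_L$. Its payoff against forecast $u$ is

$$\Pi(u)=(Y-u)\sum_{j=0}^L2^jf_{j,u}(X)+4^L\big[(Y-u)g_u(X)-\tfrac14g_u(X)^2\big].$$

Since $|\Pi|\le4m$, we may assume that $m$ exceeds a universal constant. Appendix A reduces to a finite domain, finitely many distributions, and test functions from $m^{-2}$-nets. The adversary chooses $D$ and a map $S\mapsto\tau$. Our learner is an optimal mixed strategy in this finite game.

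By the minimax theorem, it suffices to answer each mixed strategy of the adversary. Such a strategy gives a joint law in which, conditionally on $D$, we have $S\sim D^m$, and $Z\sim D$ is independent of $(S,\tau)$. Fix this law and put

$$\Phi_t=\min_{u\in\Gamma_L}\mathbb E[\Pi(u)\mid X,S_t],\qquad M_t=\mathbb E\max\{-\Phi_t,0\},\qquad v=\mathbb E\Phi_m.$$

We must show $v\lesssim1$.

**Changing the law.** Suppose two laws $P,Q$ have Hellinger distance $\eta=\|\sqrt P-\sqrt Q\|_2$. Cauchy–Schwarz gives

$$|\mathbb E_P\psi-\mathbb E_Q\psi|\le\eta\sqrt{2\mathbb E_P\psi^2+2\mathbb E_Q\psi^2}.\tag{2}$$

For variables $a\in[0,1]$ and $r,g\in[-1,1]$, and a constant $c\in(0,1]$, it follows that

$$\mathbb E_P[a(rg-cg^2)]\le\mathbb E_Q[a(rg-\tfrac c2g^2)]+8\eta^2/c.\tag{3}$$

Indeed, apply (2) to $\psi=a(rg-3cg^2/4)$, then use $\psi^2\le4ag^2$ and Young's inequality.

Let $U$ be a function of $(S,\tau)$. The *decoupled* law of $(S_t,U,Z)$ draws $S_t$ as before, then draws $U$ and $Z$ independently from their conditional laws given $S_t$. Let $\eta_t(U)$ be its Hellinger distance from the true law.

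**Lemma 3 (Decoupling).** *If $U$ takes at most $e^H$ values, then $\sum_{t=0}^{m-1}\eta_t(U)^2\le4H$.*

*Proof.* Compare both laws with that of $(S_t,U,Z_{t+1})$. Its relative entropy with respect to the decoupled law is $I(U;Z_{t+1}\mid S_t)$. By data processing, its relative entropy with respect to the true law is at most $I(U;Z_{t+1}\mid D,S_t)$. Each quantity sums to at most $H$ by the chain rule. Squared Hellinger distance is at most relative entropy, so the triangle inequality finishes the proof. □

Set

$$R=\lceil\log_2m\rceil,\qquad n=\Big\lfloor\frac m{3R+3}\Big\rfloor,\qquad H_\ell=5m4^{-\ell}\log(3m^2).$$

The next lemma controls spaces that are too large for Lemma 3. It bounds their residual correlation by the movement of the posterior mean. Appendix B proves it.

**Lemma 4 (Hidden signal forces movement).** *Let $\ell<L$ and $s+2n\le t\le m$. Let $W$ be a function of $S_t$ with at most $e^{H_\ell}$ values. Let $b\in\Gamma_{\ell+1}$ be a function of $(X,S_s)$, and let $G\in\{0,1\}$ be a function of $(X,S_s,W)$.*

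*There is a $\sigma$-field $\mathcal I\supseteq\sigma(X,S_s,W)$, generated by functions of $(X,S_t)$ and independent coins, with the following property. If $\nu=\mathbb E[Y\mid\mathcal I]$, then*

$$2^j\,\mathbb E[a(Y-\nu)f_b(X)]\lesssim1+2^\ell\,\mathbb E[G|\nu-b|]$$

*for every $j\le\ell$, every $\mathcal I$-measurable $a$ with $0\le a\le G$, and every family $(f_u)_{u\in\Gamma_{\ell+1}}\subseteq\mathcal B(V_j)$, which may depend on $\tau$.*

*Proof of Theorem 1.*

**Step 1: choose the times.** Let $U_\ell$ list the functions $f_{j,u}$ with $j\ge\ell$ and $u\in\Gamma_j$, together with all $g_u$. Form $W_\ell^t$ by replacing each entry with the net point closest to its conditional mean given $S_t$. The net for $V_j$ has at most $(3m^2)^{m8^{-j}}$ points, so each list takes at most $e^{H_\ell}$ values. Each list contains the corresponding lists with larger $\ell$.

Choose $t_R,t_{R-1},\dots,t_0$ in this order. Let $t_r$ minimize

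$$\sum_{\ell=0}^L4^\ell\big[\eta_t(U_\ell)^2+\eta_t(W_\ell^{t_{r+1}})^2\big]$$

over $3rn\le t<3rn+n$, omitting the second term when $r=R$. Lemma 3 and $m\lesssim n$ give

$$\eta_{t_r}(U_\ell)\lesssim2^{-\ell},\qquad\eta_{t_r}(W_\ell^{t_{r+1}})\lesssim2^{-\ell}.\tag{4}$$

We will prove, for some $\Lambda'\lesssim1$ and every $r<R$, that

$$v+M_{t_r}\le\tfrac12M_{t_{r+1}}+\Lambda'.\tag{5}$$

Multiplying by $2^{-r}$ and summing gives $v\le2\Lambda'+2^{-R}M_{t_R}\le2\Lambda'+4$, as required.

**Step 2: handle the small spaces.** Fix $s=t_r$ and $t=t_{r+1}$. Write $W_\ell=W_\ell^t$, put $W_{-1}=W_0$, and denote the entries by $\bar f_{j,u}$ and $\bar g_u$. Let $u_\ell$ be $\mathbb E[Y\mid X,S_s]$ rounded down to $\Gamma_\ell$. Define

$$\mathrm{Hi}_\ell=(Y-u_\ell)\sum_{j<\ell}2^jf_{j,u_\ell}(X),\qquad\mathrm{Lo}_\ell=\Pi(u_\ell)-\mathrm{Hi}_\ell,$$

$$\kappa_\ell=\sum_{j\ge\ell}2^j\bar f_{j,u_\ell}(X)+4^L\bar g_{u_\ell}(X).$$

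There is a number $\Lambda\ge1$ with $\Lambda\lesssim1$ for which the next three bounds hold.

First, for every $a\in[0,1]$ determined by $(X,S_t)$ and independent coins,

$$\mathbb E[a\,\mathrm{Lo}_\ell]\le\mathbb E\Big[a\Big((Y-u_\ell)\kappa_\ell-\tfrac184^L\bar g_{u_\ell}(X)^2\Big)\Big]+\Lambda.\tag{6}$$

To see this, average out the coins. Since $\Gamma_\ell\subseteq\Gamma_j$ for $j\ge\ell$, the term containing $f_{j,u_\ell}$ is a function of $(S_t,U_j,Z)$. By (2), decoupling it costs at most $2^{j+1}\eta_t(U_j)\lesssim1$. Under the decoupled law, the test can be replaced by its conditional mean. For the offset term, use (3) and Jensen's inequality. Decoupling preserves the law of $(S_t,Z)$, and rounding to the nets costs $O(1)$.

Second, for every $\xi\in[-1,1]$ determined by $(X,S_s,W_{\ell-1})$,

$$|\mathbb E[\xi(Y-u_\ell)]|\le\Lambda2^{-\ell}.\tag{7}$$

Here we decouple $W_{\ell-1}$ at time $s$, using (2) and (4). The conditional mean of $Y$ is then within $2^{-\ell}$ of $u_\ell$.

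Third, the same decoupling with (3) shows that every $a\in[0,1]$ determined by $(X,S_s,W_{L-1})$ satisfies

$$4^L\,\mathbb E\big[a\big((Y-u_L)\bar g_{u_L}(X)-\tfrac18\bar g_{u_L}(X)^2\big)\big]\le\Lambda.\tag{8}$$

This uses $2^{-L}|g|-g^2/16\le4\cdot4^{-L}$.

**Step 3: choose a resolution for each context.** Fix a threshold $\theta\ge1$. Call a level $\ell<L$ *blocked* if $|\kappa_\ell|>\theta2^\ell$. Let $\ell^*$ be one plus the largest blocked level, or $0$ if none is blocked. The indicator $G_\ell=\mathbf 1\{\ell^*=\ell+1\}$ is a function of $(X,S_s,W_\ell)$.

Apply Lemma 4 with $G=G_\ell$, $W=W_\ell$, and $b=u_{\ell+1}$. It supplies $\mathcal I_\ell$ and $\nu_\ell$. Put

$$\gamma_\ell=1+2^\ell\,\mathbb E[G_\ell|\nu_\ell-u_{\ell+1}|].$$

For $k\in\{\ell,\ell+1\}$, the value $u_k$ is a function of $b$, and $|b-u_k|\le2^{-\ell}$. Split $Y-u_k=(Y-\nu_\ell)+(\nu_\ell-b)+(b-u_k)$. After enlarging $\Lambda$, we obtain

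$$\mathbb E[a\,\mathrm{Hi}_k]\le\Lambda\gamma_\ell\tag{9}$$

for every $\mathcal I_\ell$-measurable $a$ with $0\le a\le G_\ell$. The number $\Lambda$ does not depend on $\theta$. We now set $\theta=8(L+1)\Lambda$.

**Step 4: movement yields negative payoff.** Take

$$a=G_\ell\,\mathbf 1\{(\nu_\ell-u_\ell)\kappa_\ell<0\}.$$

By (7),

$$2\,\mathbb E[a|\nu_\ell-u_\ell|]=\mathbb E[G_\ell|\nu_\ell-u_\ell|]-\mathbb E[G_\ell\operatorname{sign}(\kappa_\ell)(Y-u_\ell)]\ge2^{-\ell}(\gamma_\ell-\Lambda-2).$$

Both $a$ and $u_\ell$ are determined by $(X,S_t)$ and independent coins. Hence $\mathbb E[a\Pi(u_\ell)]\ge\mathbb E[a\Phi_t]\ge-M_t$. Level $\ell$ is blocked whenever $G_\ell=1$, so (6) and (9) give

$$-M_t\le-\tfrac\theta2(\gamma_\ell-\Lambda-2)+2\Lambda\gamma_\ell.$$

Therefore $\gamma_\ell\le4M_t/\theta+2\Lambda+4$, and

$$\sum_{\ell<L}\Lambda\gamma_\ell\le\tfrac12M_t+L\Lambda(2\Lambda+4).\tag{10}$$

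**Step 5: respond.** If $\Phi_s<0$, forecast a minimizer in the definition of $\Phi_s$. These cases contribute $-M_s$. Otherwise forecast $u_{\ell^*}$. With $a_\ell=\mathbf 1\{\Phi_s\ge0,\ \ell^*=\ell\}$, this rule shows

$$v\le-M_s+\sum_{\ell=0}^L\mathbb E[a_\ell\mathrm{Hi}_\ell]+\sum_{\ell=0}^L\mathbb E[a_\ell\mathrm{Lo}_\ell].$$

We have $\mathrm{Hi}_0=0$, and $a_{\ell+1}\le G_\ell$ is $\mathcal I_\ell$-measurable. Thus (9) and (10) bound the first sum.

For $\ell<L$, the variable $a_\ell\kappa_\ell$ is determined by $(X,S_s,W_{\ell-1})$. Its absolute value is at most $\theta2^\ell$, because level $\ell^*$ is not blocked. By (6) and (7), $\mathbb E[a_\ell\mathrm{Lo}_\ell]\le(\theta+1)\Lambda$. For $\ell=L$, the bounds (6), (7), and (8) give $3\Lambda$. This proves (5). □

## 4 Nonparametric Rates

**Theorem 5 (Width bound).** *If $\mathcal H$ has width exponent $p>0$, some learner satisfies*

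$$\sup_D\mathbb E_S\,\mathrm{SwapAgn}_D(\mathcal H)\lesssim m^{-2/(p+3)}+m^{-1/p}.$$

*Proof.* Let $m$ be large and choose $2^L\le m^{1/(p+3)}<2^{L+1}$. For $j\le L$, take a space $E_j$ of dimension at most $m8^{-j}/2$ that approximates each $h$ by some $h^j$ within $\omega_j=C(8^j/m)^{1/p}$. Then $\omega_L=O(2^{-L})$ and $\omega_L\le1$.

Apply Theorem 1 with $V_j=E_j+E_{j+1}$ for $j<L$, and with $V_L$ spanned by $E_L$ and the constants. For $u\in[0,1]$, put $g=(h^L-u)/2\in\mathcal B(V_L)$. Since $(h-u)^2\ge2g^2-\omega_L^2$, the integrand of (1) satisfies

$$(y-u)(h-u)-\tfrac12(h-u)^2\le2\big[(y-u)g-\tfrac14g^2\big]+\tfrac12\omega_L^2+(y-u)(h-h^L).$$

Write $h-h^L=(h-h^0)+\sum_{j<L}(h^j-h^{j+1})$. Applying this decomposition in every bucket yields

$$\mathrm{SwapAgn}_D(\mathcal H)\le2\,\mathrm{Off}_D(V_L)+\tfrac12\omega_L^2+\omega_0+\sum_{j<L}2\omega_{j+1}\mathrm{SMC}_D(V_j).$$

The expectation is $\lesssim4^{-L}+\max_{j\le L}2^{-j}\omega_j$. The sequence $2^{-j}\omega_j$ is geometric, and its endpoints are $O(m^{-1/p})$ and $O(4^{-L})$. □

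The proof tolerates logarithmic factors in the widths. Appendix C shows that the gated class of Dewasurendra (2026) has width exponent $p$ up to such a factor. That class is therefore polynomially easier offline than online, for every $p>2$.

Next, consider the $s$-Hölder ball of functions $[0,1]^{d_0}\to[0,1]$. Derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by one, and those of order $\lceil s\rceil-1$ have Hölder constant one with exponent $s-\lceil s\rceil+1$. Piecewise Taylor polynomials give width exponent $d_0/s$.

**Corollary 6 (Hölder classes).** *For every $s>0$ and $d_0\ge3s$, the minimax offline swap-agnostic excess of the $s$-Hölder ball is $\widetilde\Theta(m^{-s/d_0})$.*

Its lower bound is proved with Theorem 9 below. Without linear structure, Lemma 3 and chaining still recover the online exponents.

**Proposition 7 (Entropy bound).** *If $\mathcal H$ has entropy exponent $p>0$, some learner has expected excess $\lesssim m^{-2/(p+3)}+m^{-2/(2p+1)}$ for every $D$.*

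Appendix C gives the proof.

## 5 Matching Lower Bounds

For an integer $K$, define anchors $q_i=\frac14+\frac i{2K}$ for $i\in[K]$. Let $J(u)$ index an anchor nearest to $u$. Then $J(u)\ne i$ implies $|u-q_i|\ge1/(4K)$.

**Lemma 8 (Unseen signs).** *Let $i$ be a possibly random index, $\hat u$ a forecast, and $\chi\in\{\pm1\}^K$. Suppose $\mathbb E[Y\mid i,\hat u,\chi]=q_i+\chi_i/4$. Suppose also that $\chi_i$ is uniform given $i$, $\hat u$, and the other signs. For $0<\beta\le1/(8K^2)$, the comparator $q_i+\beta\chi_{J(\hat u)}$ improves expected half-Brier loss by at least $\beta/8$.*

*Proof.* Put $e=\mathbb E(q_i-\hat u)^2$ and $\rho=\Pr(J(\hat u)\ne i)\le16K^2e$. The assumptions give

$$\mathbb E[(Y-q_i)(q_i-\hat u)]=0,\qquad\mathbb E[(Y-q_i)\chi_{J(\hat u)}]=(1-\rho)/4.\tag{11}$$

The improvement is $e/2+\beta(1-\rho)/4-\beta^2/2\ge\beta/8$. □

We use two classes, both independent of the sample size. On $\mathbb N\times[\frac14,\frac34]$, let $\mathcal H_p^{\rm lin}$ contain all $[0,1]$-valued functions

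$$h(k,q)=c_0+c_1q+k^{-1/p}w_k,\qquad|w_k|\le1.$$

This class is convex. Truncating $w$ shows that it has width exponent $p$.

The contexts of $\mathcal H_p^{\rm par}$ are pairs $(x,q)$ with $q\in[\frac14,\frac34]$ and $x\in\mathbb F_2^N$, where $N$ ranges over powers of two. A hypothesis chooses $w_N\in\mathbb F_2^N$ for each $N$ and predicts

$$h(x,q)=q+\tfrac14N^{-1/p}(-1)^{\langle w_N,x\rangle}.$$

A $\beta$-cover need only specify $w_N$ for $N\le\beta^{-p}$, so this class has entropy exponent $p$.

**Theorem 9 (Minimax lower bounds).** *Fix $p>0$. There is $c_p>0$ such that, for all large $m$ and $T$:*

*(a) Every learner has worst-case expected excess at least $c_p(m^{-2/(p+3)}+m^{-1/p})$ against $\mathcal H_p^{\rm lin}$.*

*(b) Every online forecaster has worst-case expected swap regret per round at least $c_pT^{-2/(2p+1)}$ against $\mathcal H_p^{\rm lin}$.*

*(c) Every learner has worst-case expected excess at least $c_pm^{-2/(2p+1)}$ against $\mathcal H_p^{\rm par}$.*

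*Proof.* **(a)** Set $K=\lceil m^{1/(p+3)}\rceil$, $N=\lceil K^p\rceil$, and $\beta=2^{-1/p}/(20K)\le N^{-1/p}$. Draw independent uniform signs $\chi_{i,k}$. Let $X$ be uniform on the pairs $(k,q_i)$ with $k\le N$, and give $Y$ conditional mean $\mu=q_i+\beta\chi_{i,k}$. Use $h_u(k,q)=q+\beta\chi_{J(u),k}$ for $k\le N$, and $h_u(k,q)=q$ otherwise.

If $J(\hat u)=i$, then $h_{\hat u}=\mu$. Otherwise $|\hat u-\mu|\ge4\beta$ and $|h_{\hat u}-\mu|\le2\beta$. The excess is therefore at least $\frac38\mathbb E(\hat u-\mu)^2$.

Flipping one sign changes the sample law by relative entropy at most $25m\beta^2/(KN)\le1/16$. By Pinsker's inequality, the two laws overlap in mass at least $3/4$. Any forecast has average squared distance at least $\beta^2$ from the two possible means. Thus $\mathbb E(\hat u-\mu)^2\ge\frac34\beta^2$, which gives the first term.

For the second term, let $X$ be uniform on $(k,\frac12)$ with $k\le2m$. Let $Y=\xi_k$ for a uniformly random bit vector $\xi$. With $\beta=(2m)^{-1/p}$, use $h_u=(1-\beta)u+\beta\xi_k$, taking $\xi_k=0$ for $k>2m$. Then $h_u-Y=(1-\beta)(u-Y)$, so the excess is at least $\frac\beta2\mathbb E(\hat u-Y)^2$. At least half of the points are unseen, and this is at least $\beta/16$.

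The same argument proves the lower bound in Corollary 6. Place $2m$ disjoint smooth bumps of height $\beta\asymp m^{-s/d_0}$ in the cube, and support $X$ on their centers.

**(b)** Set $K=\lceil T^{1/(2p+1)}\rceil$, $N=\lceil K^{2p}\rceil$, and $\beta=2^{-1/p}/(8K^2)\le N^{-1/p}$. Since $KN\ge T$, we can present $T$ distinct contexts $(k,q_i)$ with $k\le N$. Give their labels means $q_i+\chi_{i,k}/4$ for independent uniform signs. The current sign has affected no earlier label. Lemma 8 therefore applies on every round to the single selector $h_u(k,q)=q+\beta\chi_{J(u),k}$.

**(c)** Set $K=\lceil m^{1/(2p+1)}\rceil$, and let $N$ be the least power of two that is at least $2^{p+1}K^{2p}$. Then $N\ge2m/K$, and $\beta=N^{-1/p}/4$ satisfies $\Omega_p(K^{-2})\le\beta\le1/(8K^2)$.

Draw independent uniform $w^1,\dots,w^K\in\mathbb F_2^N$. An example has uniform $i$ and $x$, context $(x,q_i)$, and label mean $q_i+\chi_i/4$, where $\chi_i=(-1)^{\langle w^i,x\rangle}$. If $m_i$ training examples have anchor $i$, the fresh $x$ lies in their span with probability at most

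$$\mathbb E\,2^{m_i-N}\le e^{m/K}2^{-N}\le0.83^N.$$

This event depends only on the contexts. Conditionally on its complement, Lemma 8 applies to the selector that uses $w^{J(u)}$ at forecast $u$. The expected excess is at least $\beta/8-O(0.83^N)$. □

**Limits of model selection.** The constructions in (b) and (c) also show why Corollary 2 needs both its assumptions. By (11), the test $q-u$ has residual correlation $e$, while $\chi_{J(u)}$ has correlation at least $\frac14-4K^2e-\sqrt e$. For $K\ge2$, either the first is at least $1/(64K^2)$ or the second is at least $1/8$.

Take $K=\lceil m^{1/7}\rceil$ and $N=\lceil2m/K\rceil$, with $T=m$ online. Then the expected error is $\Omega(m^{-2/7})$ against a two-dimensional space, or it is $\Omega(1)$ against a class of complexity $O(m^{6/7})$. Complexity means dimension in the online construction and log-cardinality in the offline one. Both alternatives exceed the cube-root rate by a polynomial factor.

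## 6 Discussion and Limitations

Online, the two assumptions in Table 1 give the same minimax rates. Offline, they separate exactly when $p>2$. Parities can hide a large signal without moving the posterior mean, while linear spaces cannot. For $p\ge3$, this difference removes the whole bucket cost and leaves the per-round rate of ordinary online regression (Rakhlin and Sridharan, 2014).

Several questions remain. The learner solves a game of exponential size, its predictor is randomized, and its guarantee holds in expectation. Theorem 1 gives second-order control for one space only, so we have not shown that excess $\widetilde O((d/m)^{2/3})$ is attainable for all $d$ at once. Finally, Theorem 5 is minimax over classes with given widths, and a particular class may be easier.

## A Reduction to a Finite Game

The ball $\mathcal B(V_j)$ has a uniform $m^{-2}$-net of size at most $(3m^2)^{\dim V_j}$. Partition $\mathcal X$ into finitely many measurable cells on which every net function varies by at most $m^{-2}$. Every test function then varies by at most $3m^{-2}$ on a cell.

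A uniform change of $\epsilon$ in the test functions changes $\Pi$ by at most $4m\epsilon$. We may therefore replace contexts by cell representatives, and tests by net points, at cost $O(1)$. A change of $m^{-2}$ in the total variation of $D$ changes the expected payoff of any strategy pair by $O(1)$. Thus finitely many distributions suffice.

The learner's pure strategies are maps $(S,x)\mapsto u\in\Gamma_L$. A mixed strategy defines a randomized predictor for each $S$. The adversary's best response chooses $D$ and maximizes over $\tau$ separately for each $S$. Its value is the worst-case expectation in Theorem 1, up to the errors above.

## B Proof of Lemma 4

**The filtration.** Reserve $Z_{s+1},\dots,Z_{s+n}$ for covariance estimation. Let $\widetilde Z_1,\dots,\widetilde Z_n$ be the next $n$ examples, arranged in an independent uniformly random order. For $i\le n/2$, define

$$\mathcal G_i=\sigma(S_{s+n},W,\widetilde Z_1,\dots,\widetilde Z_i),\qquad\nu_i(X)=\mathbb E[Y\mid X,\mathcal G_i].$$

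The process $G(\nu_i-b)$ is a martingale, so $\sigma_i=\mathbb E[G|\nu_i-b|]$ is nondecreasing. Divide an initial part of $[0,n/2]$ into $R$ intervals of length $n'=\lfloor n/(2R)\rfloor$. The quantity $\sigma_i+2^{-\ell}$ lies in $[2^{-\ell},2]$, and $\ell+1\le R$. It therefore at most doubles on some interval $[i_0,i_1]$. Put $\bar\sigma=\sigma_{i_0}+2^{-\ell}$. All sums over $i$ below run over $i_0\le i<i_1$.

We use the following inequality of Burkholder (1973). If a martingale has $L^1$ norms at most $\sigma$, its square function exceeds $y$ with probability at most $3\sigma/y$. The variable

$$Q=G\Big(\sum_i(\nu_{i+1}-\nu_i)^2\Big)^{1/2}$$

is at most $\sqrt m$. Integrating its tail from $1/m$ to $\sqrt m$ gives

$$\mathbb EQ\lesssim\bar\sigma.\tag{12}$$

**Features.** Fix $j\le\ell$ and put $k=4m2^{\ell-3j}$. By John's theorem (John, 1948), $V_j$ has a Euclidean norm with

$$\|f\|_\infty\le|f|\le\sqrt{\dim V_j}\,\|f\|_\infty.$$

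Represent evaluation at $x$ by a vector in this norm. Place that vector in block $b(x)$ of a direct sum indexed by $\Gamma_{\ell+1}$. The resulting feature $\phi(x)$ is determined by $S_s$, has dimension at most $k$, and satisfies $|\phi(x)|\le1$. Every admissible family can be written as $f_{b(x)}(x)=\langle w,\phi(x)\rangle$ with $|w|^2\le k$.

Set $\lambda=\max\{m/k,\,200\log m\}$ and

$$A=\lambda I+\sum_{r=s+1}^{s+n}\phi(X_r)\phi(X_r)^\top,\qquad\Sigma=\sum_{x,y}D(x,y)\,\phi(x)\phi(x)^\top.$$

Since the tests are bounded by one,

$$w^\top Aw\le\lambda k+n\lesssim m+k.\tag{13}$$

With probability at least $1-m^{-10}$, we also have

$$n\Sigma\preceq2A,\qquad\sum_{r=1}^n\phi(\widetilde X_r)\phi(\widetilde X_r)^\top\preceq3A.\tag{14}$$

To verify this, condition on $(D,S_s)$ and normalize by $\lambda I+n\Sigma$. In either batch, the centered summands have norm at most $1/\lambda$ and total matrix variance at most $1/\lambda$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability that their sum has norm above $1/2$ by $2ke^{-\lambda/10}$. Otherwise, both regularized sample matrices lie between $\frac12(\lambda I+n\Sigma)$ and $\frac32(\lambda I+n\Sigma)$, which gives (14). This event does not involve $W$.

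**A quadratic statistic.** For each $i$, let $a_i$ be any function of $(X,\mathcal G_i)$ with $0\le a_i\le G$. For $z=(x,y)$, define

$$r_i(z)=a_i(x)(y-\nu_i(x)),\qquad\beta_i=\sum_zD(z)\,r_i(z)\phi(x),$$

$$\psi_i(z)=r_i(z)\,\beta_i^\top A^{-1}\phi(x),\qquad B_i=\mathbb E[\beta_i^\top A^{-1}\beta_i].$$

On conditionally null contexts, set $a_i=\nu_i=0$. Then $|\psi_i|\le1$ and $\mathbb E\psi_i(Z)=B_i$.

We first evaluate $\psi_i$ on the next training example. Given $D$, the fresh example is independent of the data, so

$$\mathbb E\psi_i(\widetilde Z_{i+1})=\mathbb E\big[r_i(\widetilde Z_{i+1})\,a_i(X)(Y-\nu_i(X))\,\phi(X)^\top A^{-1}\phi(\widetilde X_{i+1})\big].$$

Conditioning on $(X,\mathcal G_{i+1})$ replaces $Y$ by $\nu_{i+1}(X)$. On the event (14),

$$\sum_i\big(\phi(X)^\top A^{-1}\phi(\widetilde X_{i+1})\big)^2\le3\,\phi(X)^\top A^{-1}\phi(X)\le3/\lambda.$$

Cauchy–Schwarz in $i$ now gives

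$$\sum_i\mathbb E\psi_i(\widetilde Z_{i+1})\le\sqrt{3/\lambda}\ \mathbb EQ+m^{-9}.\tag{15}$$

**Correcting for $W$.** Because $W$ may depend on $\widetilde Z_{i+1}$, that example is not fresh. Let $\eta_i$ be the Hellinger distance between the laws of $(D,\mathcal G_i,\widetilde Z_{i+1})$ and $(D,\mathcal G_i,Z)$. The permuted examples are i.i.d. given $(D,S_{s+n})$, so

$$\sum_i\eta_i^2\le\sum_iI(W;\widetilde Z_{i+1}\mid D,S_{s+n},\widetilde Z_1,\dots,\widetilde Z_i)\le H_\ell.$$

The first inequality in (14) gives $\mathbb E\psi_i(Z)^2\le2B_i/n+m^{-10}$.

Next, condition on $D$, $S$, and the first $i$ indices of the permutation. This fixes $\psi_i$, and $\widetilde Z_{i+1}$ is uniform among at least $n/2$ remaining examples. The second inequality in (14) therefore gives $\mathbb E\psi_i(\widetilde Z_{i+1})^2\le6B_i/n+m^{-10}$.

By (2) and Young's inequality,

$$B_i-\mathbb E\psi_i(\widetilde Z_{i+1})\le\eta_i\sqrt{16B_i/n+4m^{-10}}\le\tfrac12B_i+8\eta_i^2/n+3m^{-5}.$$

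Sum over $i$ and use (12), (15), and $H_\ell/n\lesssim4^{-\ell}$. We obtain

$$\sum_iB_i\lesssim\bar\sigma\lambda^{-1/2}+4^{-\ell}.\tag{16}$$

**Choosing the index.** Let $e_{i,j}\ge0$ be the maximum of $\mathbb E[a_i(Y-\nu_i)f_b(X)]$ over admissible weights and families in $\mathcal B(V_j)$. The maximum exists because the probability space is finite. Use maximizing weights in (16).

Given $D$, the example $Z$ is independent of $S$, $\tau$, and the permutation. Hence $e_{i,j}=\mathbb E\langle w,\beta_i\rangle$, and (13) gives $e_{i,j}^2\lesssim(m+k)B_i$.

Put $\rho=k/m=4\cdot2^{\ell-3j}$. Since $m\lesssim n'$ and $\lambda^{-1/2}\le\min\{1,\sqrt\rho\}$,

$$\frac1{n'}\sum_i4^je_{i,j}^2\lesssim4^j(\sqrt\rho+\rho)\,\bar\sigma+4^{j-\ell}(1+\rho).$$

For $0\le j\le\ell$, we have $4^j\sqrt\rho\le2^{\ell+1}$ and $4^j\rho\le2^{\ell+2}$. Also $2^\ell\bar\sigma\ge1$. The right side is therefore $O(2^\ell\bar\sigma)$.

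Summing over $j\le\ell$ shows that one index $i$ satisfies

$$\sum_{j\le\ell}4^je_{i,j}^2\lesssim2^\ell\bar\sigma\le1+2^\ell\sigma_i.$$

Taking square roots proves the lemma with $\mathcal I=\sigma(X,\mathcal G_i)$. □

## C Entropy and Width Details

**Widths imply entropy.** Approximate $h$ in spaces of dimensions $1,2,4,\dots,2^I$, where $2^I\asymp\beta^{-p}$. The $i$th increment has norm $O(2^{-i/p})$ and lies in a fixed space of dimension $O(2^i)$. Cover it to accuracy $\beta2^{i-I}$. The total error is $O(\beta)$, and the logarithmic size is $\sum_{i\le I}O(2^i(1+I-i))=O(\beta^{-p})$. This is the standard argument behind Carl's inequality.

**Proof of Proposition 7.** Choose $\epsilon=2^{-L}$ with $\epsilon^2$ of the order of the claimed rate, so that $m=\Omega(\epsilon^{-p-3}+\epsilon^{-2p-1})$. Replace $\mathcal H$ by an $\epsilon^2$-net. For $L\le k\le2L$, let $h^k$ be the point nearest to $h$ in a $2^{-k}$-net, with $h^{2L}=h$.

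As in Appendix A, pass to a finite game and fix a mixed strategy for $D$ and the selector $(h_u)_{u\in\Gamma_L}$. Let $U_k$ list $h_u^L,\dots,h_u^k$ for all $u$. It takes $\exp O(2^{L+kp})$ values.

Choose $t<m$ uniformly and forecast $\mathbb E[Y\mid X,S_t]$ rounded to $\Gamma_L$. With $g=h_u^L-u$, the excess at forecast $u$ is at most

$$(Y-u)g-\tfrac14g^2+\tfrac12\epsilon^2+\sum_{k=L+1}^{2L}(Y-u)(h_u^k-h_u^{k-1}).$$

Decouple $U_L$ in the offset term using (3), and decouple $U_k$ in the $k$th summand using (2). Under each decoupled law, the conditional residual is at most $\epsilon$ in absolute value. Lemma 3 bounds the expected excess by a constant times

$$\epsilon^2+\frac{\epsilon^{-p-1}}m+\sum_{k=L}^{2L}2^{-k}\Big(\epsilon+\sqrt{2^{L+kp}/m}\Big).$$

The square-root terms form a geometric sequence whose endpoints are $O(\epsilon^2)$. The total is $O((L+1)\epsilon^2)$. □

**Widths of the gated class.** Fix $p>2$. The class in Appendix G.2 of Dewasurendra (2026) has a fixed baseline and contexts $(r,j,k)$ with $r,k\ge1$ and $j\in[2^r]$. A hypothesis deviates from the baseline there by at most $\alpha_{r,j}(rk)^{-1/p}$, where $\alpha_{r,j}\ge0$ and $\sum\alpha_{r,j}\le1$. It equals the baseline on the remaining null context.

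Group contexts by $i=\lfloor\log_2r\rfloor$ and $k$. A group has $\exp O(2^i)$ points, and the deviation $v$ has $\ell_1$ norm at most $a=(2^ik)^{-1/p}$ on it. If $a\le\beta$, approximate $v$ by zero.

Otherwise, random signs give unit vectors $e_x$ in dimension $O(2^ia^2/\beta^2)$ whose pairwise inner products have absolute value at most $\beta/a$. The linear function $x\mapsto\langle\sum_{x'}v(x')e_{x'},e_x\rangle$ approximates $v$ within $\beta$. Including the baseline, the total dimension is at most

$$1+\sum_{i\le p\log_2(1/\beta)}\ \sum_{k\le\beta^{-p}2^{-i}}O\big(2^i\beta^{-2}(2^ik)^{-2/p}\big)=O_p\big(\beta^{-p}\log(2/\beta)\big).$$
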